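# The Price of Black-Box Robust Aggregation: Tight Iteration Complexity of Linearly Coded Distributed Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed training (DT) under Byzantine attacks in the framework behind the LAD and Com-LAD methods of Li et al. Memoryless devices send linear combinations of at most $d$ out of $N$ local gradients, and the server sees only the output of an arbitrary $\kappa$-robust aggregation rule. We treat smooth nonconvex losses with heterogeneity $\beta^2$, unrestricted dimension, and $B\ge1$ Byzantine devices with $6B/(N-2B)\le\kappa\le1$. We determine the order of the optimal number of iterations, except in constant-factor windows around the transitions between regimes.

Without compression, LAD is optimal down to a squared gradient norm of order $\kappa\beta^2/d$. Smaller errors are reachable at the same load, by a random bisection procedure that removes the bias of every $\kappa$-robust rule. For $\beta^2/N\le\varepsilon^2\le c\kappa\beta^2/d$, the optimal complexity is $\Theta(\kappa\ln^2(e/\kappa)\,L\Delta\beta^2/(d\varepsilon^4))$, where $L$ is the smoothness constant and $\Delta$ the initial gap. It therefore jumps by a factor of order $\ln^2(e/\kappa)$ just below the error level of LAD. Under worst-case unbiased compression with variance parameter $\delta$, and for $d\le N/2$, no scheme in the framework avoids an error of order $\kappa\delta\beta^2/d$.

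## I. Introduction

Distributed training (DT) spreads gradient computations over many devices, some of which may be Byzantine and send arbitrary messages. A common defense replaces averaging at the server by a robust aggregation rule. Such rules are usually analyzed through one property, $\kappa$-robustness [2], which bounds the squared aggregation error by $\kappa$ times the variance of the honest messages. With heterogeneous data this variance does not vanish, and a solution error remains.

Li, Allouah, Guerraoui, Skoglund and Xiao [1] reduce the variance by redundant computation. In their method, LAD, every device stores all $N$ data subsets and averages the gradients of $d$ of them, selected by a shuffled cyclic code. Com-LAD also compresses these averages. The devices keep no history, so the Byzantine identities may change in every iteration. The aggregation rule is a black box, so any $\kappa$-robust rule can be plugged in.

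This leaves open how much the same ingredients can achieve. The server could use other task matrices or signed weights. It could also adapt the tasks to earlier aggregates, hold the model fixed for several iterations, or process the whole history.

**Contributions.** We allow all of these options and prove matching upper and lower bounds. Let $\varepsilon^2$ be the target squared gradient norm, and let $u=\kappa\beta^2/(d\varepsilon^2)$. Under the assumptions in the abstract, and when $L\Delta/\varepsilon^2$ exceeds an absolute constant, the optimal number of iterations without compression is as follows. Here $c$ and $C$ are absolute constants.

| Target | Optimal number of iterations |
|---|---|
| $u\le c$ | $\Theta(L\Delta/\varepsilon^2)$ |
| $u\ge C$ and $\varepsilon^2\ge\beta^2/N$ | $\Theta(u\ln^2(e/\kappa)\cdot L\Delta/\varepsilon^2)$ |
| $u\ge C$ and $\varepsilon^2\le\kappa\beta^2/N$ | $\Theta((N/d)\cdot L\Delta/\varepsilon^2)$ |

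Theorem 1 also covers the range between the last two rows. LAD attains the first row. A new method, bisected LAD (Bi-LAD), attains the others by turning the outputs of any $\kappa$-robust rule into an exactly unbiased gradient estimate.

The main result is the lower bound, which shows that both logarithmic factors are necessary. In particular, when $N/d$ is large, lowering the error of LAD by a sufficiently large constant factor multiplies the training time by order $\ln^2(e/\kappa)$. We also extend the characterization to compressed communication.

The lower bounds concern linear encodings and guarantees that must hold for every $\kappa$-robust rule and every unbiased compressor, as those of [1] do. They use a specially designed rule and a large dimension. They do not apply to a server that reads individual messages or exploits further properties of a particular rule.

## II. Related Work

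### A. Byzantine-Robust DT

**Robust aggregation rules.** Karimireddy et al. [4] show that history-free, permutation-invariant aggregation of independent stochastic gradients leaves an error, which they remove by device momentum. Ruan et al. [5] prove tight error bounds for robust SGD under worst-case $\kappa$-robust rules. Gaucher et al. [6] analyze such rules as inexact gradient oracles. Our upper bound for Com-LAD is a routine argument of this kind.

Dorfman et al. [7] reduce the bias of a black-box rule by multilevel Monte Carlo. Their estimator occasionally needs per-device batches that grow with the training horizon, and it tolerates a limited number of identity changes inside batches. Bi-LAD keeps the load at $d$ and allows the identities to change in every iteration.

**Gradient coding.** Coding is combined with black-box aggregation in [1] and [3], with a residual error in both analyses. DRACO [8] recovers the full gradient at load $2B+1$. DETOX [9] applies majority votes before robust aggregation, and Gupta and Vaidya [10] use randomized checks. Hofmeister et al. [11] settle disagreements by bisecting sums of gradients. Bi-LAD borrows the bisection idea. The methods in [8]–[11], however, compare individual messages, which is impossible in our model.

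### B. Lower Bounds

The closest result is that of Shi et al. [12]. For linear-span methods with a black-box rule and independent gradient noise of variance $\sigma^2$, they prove a lower bound of order $\kappa L\Delta\sigma^2/\varepsilon^4$ and match it up to logarithms. Their devices may keep history, and their server does not assign samples. With $\sigma^2=\beta^2/d$, the complexity in the middle row of our table exceeds their bound by the factor $\ln^2(e/\kappa)$. Our condition on $\kappa\delta$ is analogous to the breakdown conditions under relative heterogeneity in [13] and [5].

Our hard loss uses the chain and random rotation techniques of Carmon et al. [14] and a smoothed progress indicator as in Arjevani et al. [15]. Hidden blocks disclosed at fixed times also appear in [16]. The logarithmic profile in Lemma 4 was suggested by the near-linearity of entropy-type functionals, which goes back to Ribe [17].

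## III. Problem Model

### A. DT Systems

There are $N$ devices and $N$ data subsets with differentiable losses $f_1,\dots,f_N:\mathbb R^Q\to\mathbb R$. We minimize $F=\frac1N\sum_kf_k$, which is the loss of [1] divided by $N$. The computational load is an integer $1\le d\le N$.

In iteration $t$, the server chooses a model $x^t$ and a matrix $W^t\in\mathbb R^{N\times N}$ with at most $d$ nonzero entries in each row. The coded vector of device $i$ is

$$g_i^t=\sum_kW^t_{ik}\nabla f_k(x^t).$$

### B. Communication Compression

An honest device sends $z_i^t=\mathcal C(g_i^t)$. The compressor is applied independently across devices and iterations, and satisfies

$$\mathbb E\,\mathcal C(g)=g,\qquad \mathbb E\|\mathcal C(g)-g\|^2\le\delta\|g\|^2. \tag{1}$$

The uncompressed case is $\delta=0$.

### C. Byzantine Attacks

In each iteration, an adversary replaces at most $B<N/2$ messages. It knows the losses and sees all past and current tasks and messages, but not the server's future coin tosses. Put $H=N-B$.

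For vectors $z_i$ and an index set $S$, write

$$\bar z_S=\frac1{|S|}\sum_{i\in S}z_i,\qquad V_S(z)=\frac1{|S|}\sum_{i\in S}\|z_i-\bar z_S\|^2,\qquad m_S(z)=\frac1{|S|}\sum_{i\in S}\|z_i\|^2 .$$

We omit $S$ when $S=[N]=\{1,\dots,N\}$.

**Definition 1 ($\kappa$-robustness [2]).** A vector $y$ is *admissible* for a family of vectors if $\|y-\bar z_S\|^2\le\kappa V_S(z)$ for every $H$-element subset $S$ of the family. A rule is *$\kappa$-robust* if its output is always admissible for its $N$ inputs.

Such a rule exists only if $\kappa\ge\kappa_0:=B/(N-2B)$ [2]. Throughout, we assume

$$B\ge1,\qquad 6\kappa_0\le\kappa\le1. \tag{2}$$

### D. Objective

**Definition 2 (Coded scheme).** In iteration $t$, the server observes only the output $y^t$ of the rule. A *coded scheme* chooses $(x^t,W^t)$ as an arbitrary randomized function of $y^1,\dots,y^{t-1}$. After $T$ iterations, it outputs a randomized function $\hat x$ of all observations.

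Let $T^*(\varepsilon)$ be the least $T$ such that, in every dimension $Q$, some coded scheme guarantees $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$. The guarantee must hold for all losses satisfying Assumptions 1–3 below, all $\kappa$-robust rules, all compressors satisfying (1), and all attacks. If no such $T$ exists, then $T^*(\varepsilon)=\infty$.

Com-LAD is a coded scheme. Its coded vectors are the averages over the $N$ cyclic windows of length $d$ in a random ordering of the subsets, and its update is $x^{t+1}=x^t-\gamma y^t$. We let it output a uniformly random iterate. LAD is the case $\delta=0$.

Our results are expressed through

$$u=\frac{\kappa\beta^2}{d\varepsilon^2},\qquad D=\min\Big\{\frac1\kappa,\ \max\Big\{1,\frac N{du}\Big\}\Big\},\qquad R=\min\Big\{\frac Nd,\ u\ln^2(eD)\Big\}. \tag{3}$$

## IV. Proposed Method

Bi-LAD is designed for $u\ge1$. It holds the model $x$ fixed for several iterations and then makes one update.

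**Parameters.** If $u\le N/d$, let $J$ be the least positive integer with $J2^J\ge D$, and let $r=\lceil u\rceil J$. If $u>N/d$, let $J=0$ and $r=\lceil N/d\rceil$. Put $m=r2^J$ and $n=\min\{md,N\}$.

**Batches.** The server splits the first $n$ entries of a random permutation of $[N]$ into batches $I_1,\dots,I_m$ of prescribed sizes at most $d$. Empty batches are allowed. Define

$$G_j=\frac mn\sum_{k\in I_j}\nabla f_k(x).$$

The batches form the leaves of $r$ complete binary trees of depth $J$. For a node $v$, let $G(v)$ be the average of $G_j$ over the leaves below $v$.

**Queries.** To query a node $v$ with $p$ leaves, the server splits the devices into $p$ groups, one per leaf, of sizes $N_j\ge\lfloor N/p\rfloor$. The devices in group $j$ are assigned the coded vector $NG_j/(pN_j)$. These vectors average to $G(v)$. A query takes one iteration, and we denote its output by $y(v)$.

**Algorithm 1: One model update of Bi-LAD**

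1. Draw the batches.
2. For each tree, start at its root $v_0$. For $j=1,\dots,J$:
   - Query both children of $v_{j-1}$.
   - After both outputs arrive, choose one child $v_j$ by a fresh fair coin. Call the other $v_j'$.

   If $J=0$, query $v_0$ once instead.
3. For each tree, form
$$y(v_J)+\frac12\sum_{j=1}^J\big(y(v_j')-y(v_j)\big). \tag{4}$$
4. Let $\hat g$ be the average of (4) over the trees, and set $x\leftarrow x-\gamma\hat g$.

The final output is a uniformly random one of the models at which $\hat g$ was computed.

**Remark 1.** With exact answers, (4) telescopes to $G(v_0)$. The errors inside the sum are fixed before their sign is drawn, so they create no bias. At the final leaf, all devices have the same task. Without compression, $\kappa$-robustness then forces an exact answer.

## V. Complexity Analysis

We use the assumptions of [1] in our normalization, with initial model $0$.

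**Assumption 1.** $F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\frac L2\|x'-x\|^2$ for all $x,x'$.

**Assumption 2.** $\frac1N\sum_k\|\nabla f_k(x)-\nabla F(x)\|^2\le\beta^2$ for all $x$.

**Assumption 3.** $F(0)-\inf F\le\Delta$.

The first two lemmas lead to the upper bounds.

**Lemma 1.** In any iteration, conditionally on the past and on the coded vectors $g_i$,
$$\mathbb E\|y-\bar g\|^2\le7\kappa\big(V(g)+\delta\,m(g)\big).$$

*Proof.* See Appendix A. ∎

**Lemma 2.** Let $u\ge1$, $\delta\le1$ and $\mu=\nabla F(x)$. One update of Bi-LAD takes $O(R)$ iterations. Its estimate has the form $\hat g=\mu+\zeta+\alpha$, where, conditionally on the past,

$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le225(\|\mu\|^2+\varepsilon^2),\qquad\mathbb E\|\alpha\|^2\le56(\kappa\delta\|\mu\|^2+\delta u\varepsilon^2).$$

*Proof.* See Appendix B. ∎

For the lower bounds, we first show that one device can exploit the slack in Definition 1.

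**Lemma 3.** There is a deterministic, permutation-invariant, $\kappa$-robust rule under which device $N$ can force any output that is admissible for $z_1,\dots,z_{N-1}$. Moreover, suppose that $S$ minimizes $V_S(z)$ among the $H$-subsets of $[N-1]$. Then every such subset $S'$ satisfies

$$\|\bar z_S-\bar z_{S'}\|\le\tfrac56\sqrt{\kappa V_{S'}(z)}. \tag{5}$$

In particular, every $y$ with $\|y-\bar z_S\|\le\frac16\sqrt{\kappa V_S(z)}$ can be forced.

*Proof.* See Appendix C. ∎

The next lemma is the source of the squared logarithm. Fix an integer $P\ge1$. Let $\mathcal E$ be a Euclidean space with orthonormal basis $e_0,e_1,\dots,e_N,h_1,\dots,h_P$, and put

$$\xi_k=e_k-\frac1N\sum_{l=1}^Ne_l,\qquad \xi(w)=\sum_{k=1}^Nw_k\xi_k.$$

Since $\|\xi(w)\|^2=\|w\|^2-(\sum_kw_k)^2/N$, we have

$$\|\xi(w)\|^2\ge\tfrac12\|w\|^2\quad\text{if $w$ has at most $N/2$ nonzero entries.} \tag{6}$$

The vector $e_0+\sigma\xi_k$ models the $k$th local gradient, and $e_0$ models the global gradient. A *request* is a family of $H$ vectors $w_i\in\mathbb R^N$, each with at most $d$ nonzero entries. Its mean $a$ and dispersion $\nu$ are defined by

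$$a=\frac1H\sum_iw_i,\qquad\nu^2=\frac1H\sum_i\|\xi(w_i-a)\|^2.$$

**Lemma 4.** Let $\sigma>0$, $\lambda\ge1$, $\Lambda\ge2$ and $6\Lambda dP\le N$. There is a deterministic online procedure that answers up to $P$ requests with vectors $b_t\in\mathcal E$ such that

$$\Big\|b_t-\sum_ka_{t,k}(e_0+\sigma\xi_k)\Big\|\le4\lambda\sqrt d\,\nu_t. \tag{7}$$

At all times, the orthogonal projection $\Pi$ onto the span of the answers satisfies

$$\|\Pi e_0\|^2\le\frac{P}{\ln^2(1+\Lambda)}\Big(\frac{12\Lambda d}{\sigma^2}+\frac{14}{\lambda^2}\Big). \tag{8}$$

*Proof.* See Appendix D. ∎

We now build a loss that requires $K$ hidden directions to be found in sequence. Let $x=(x_0,x_1,\dots,x_K)$, with $x_0\in\mathcal E$ and $x_j\in\mathbb R^q$ for $j\ge1$. Let $U_1,\dots,U_K:\mathcal E\to\mathbb R^q$ be linear isometries. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. Define

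$$\rho(v)=\frac v{\sqrt{1+\|v\|^2}},\qquad s_0=1,\qquad s_j=\langle U_je_0,\rho(x_j)\rangle,$$

$$\chi_j=\Psi(s_{j-1})\Big[1-\Psi\Big(4\big\|\big((s_i-\tfrac1{16})_+\big)_{i\ge j}\big\|\Big)\Big],$$

and, for $\sigma\ge0$,

$$\begin{aligned}F(x)&=\sum_{j=1}^K\Big[\sqrt{1+\|x_j\|^2}-\Psi(s_{j-1})(1+s_j)\Big],\\ f_k(x)&=F(x)+\sigma\langle\xi_k,x_0\rangle-\sigma\sum_{j=1}^K\chi_j\,\langle U_j\xi_k,\rho(x_j)\rangle .\end{aligned} \tag{9}$$

The $f_k$ average to $F$ because $\sum_k\xi_k=0$. Let $O_j=\{x:s_i<\frac1{16}\text{ for all }i\ge j\}$.

**Lemma 5.** There is an absolute constant $C_0\ge1$ with the following properties.

1. $\nabla F$ is $C_0$-Lipschitz, $F(0)-\inf F\le2K$, and $\|\nabla f_k-\nabla F\|\le C_0\sigma$ everywhere.
2. If $s_K<\frac14$, then $\|\nabla F(x)\|\ge\frac18$.
3. On $O_j$,
$$\nabla f_k(x)=p_{jk}(x)+M_j(x)U_j(e_0+\sigma\xi_k).$$
Here the vector $p_{jk}(x)$ and the linear map $M_j(x)$ are defined for all $x$, depend only on $x,U_1,\dots,U_{j-1}$, and satisfy $\|M_j(x)\|\le C_0$.

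*Proof.* See Appendix E. ∎

We state the general result first, and then specialize it to uncompressed communication.

**Theorem 1 (Complexity with compression).** There are absolute constants $c,C>0$ such that the following holds under (2) whenever $L\Delta\ge C\varepsilon^2$.

(a) If $\kappa\delta\le c$ and $(1+\delta)u\le c$, then $T^*(\varepsilon)=\Theta(L\Delta/\varepsilon^2)$. Com-LAD attains this order.

(b) If $u\ge C$ and $\delta u\le c$, then $T^*(\varepsilon)=\Theta(R\,L\Delta/\varepsilon^2)$. Bi-LAD attains this order.

(c) If $\delta u\ge C$ and $d\le N/2$, or if $\kappa\delta\ge6$, then $T^*(\varepsilon)=\infty$.

The implied constants are absolute. The lower bounds hold even if the server knows the rule of Lemma 3, only device $N$ is Byzantine, $\nabla F$ is $L$-Lipschitz, and $\|\nabla f_k-\nabla F\|\le\beta$ for every $k$.

*Proof.* See Appendix F. ∎

**Theorem 2 (Complexity without compression).** Assume (2), $\delta=0$ and $L\Delta\ge C\varepsilon^2$. If $u\le c$, then $T^*(\varepsilon)=\Theta(L\Delta/\varepsilon^2)$. If $u\ge C$ and $\varepsilon^2\ge\beta^2/N$, then

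$$T^*(\varepsilon)=\Theta\Big(\kappa\ln^2\!\Big(\frac e\kappa\Big)\frac{L\Delta\beta^2}{d\varepsilon^4}\Big). \tag{10}$$

If $u\ge C$ and $\varepsilon^2\le\kappa\beta^2/N$, then $T^*(\varepsilon)=\Theta(NL\Delta/(d\varepsilon^2))$.

*Proof.* Apply Theorem 1. If $\varepsilon^2\ge\beta^2/N$, then $u\le\kappa N/d$ and $D=1/\kappa$. Since $\kappa\ln^2(e/\kappa)\le2$, this gives $R=\Theta(u\ln^2(e/\kappa))$. If $\varepsilon^2\le\kappa\beta^2/N$, then $u\ge N/d$ and $R=N/d$. ∎

To interpret (10), consider a server that can read individual messages. It can take majority votes in $\lfloor N/(2B+1)\rfloor$ groups, as in [8], with one random batch per group. Mini-batch SGD then needs $O\big((1+B\beta^2/(Nd\varepsilon^2))L\Delta/\varepsilon^2\big)$ iterations. For $\kappa=\Theta(B/N)$, this is (10) without the squared logarithm. Access through $\kappa$-robustness alone therefore loses an unbounded factor, even when $\kappa$ has the optimal order.

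With compression, Theorem 1 of [1] requires in particular $\kappa\delta<d/(4N)$. Parts (a) and (c) show that the right condition is $\kappa\delta=O(1)$, whatever the load. For $\kappa\delta\le c$ and $d\le N/2$, the smallest reachable error has order $\kappa\delta\beta^2/d$, provided $L\Delta$ is large compared with this value. If also $\delta\ge1$, then Com-LAD reaches this order at the optimal speed.

## VI. Conclusions

We characterized the iteration complexity of linearly coded DT with memoryless devices and black-box $\kappa$-robust aggregation, under (2) and away from the transition windows. LAD is optimal above its error level. Below that level, random bisection is optimal, and its squared logarithmic overhead is necessary. We did not optimize the constants. It remains open whether device-specific control variates, or nonlinear encodings of the same length, can avoid the overhead.

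## Appendix A: Proof of Lemma 1

For nonempty $I\subseteq S$, we can write
$$\bar z_I-\bar z_S=\frac1{|S|}\sum_{i\in S}\Big(\frac{|S|}{|I|}1_{i\in I}-1\Big)(z_i-\bar z_S).$$
The Cauchy–Schwarz inequality gives

$$\|\bar z_I-\bar z_S\|^2\le\frac{|S|-|I|}{|I|}V_S(z). \tag{11}$$

By (2), we have $H\ge7N/8$, $H\ge7$ and $1/N\le B/H\le\kappa/6$.

Let $z_1,\dots,z_N$ be the messages before the attack, and let $S$ index $H$ unaltered ones. Then $V_S(z)\le\frac87V(z)$. For every realization,

$$\|y-\bar z\|\le\sqrt{\kappa V_S(z)}+\sqrt{(B/H)V(z)}\le\sqrt{3\kappa V(z)}.$$

By (1) and independence, $\mathbb EV(z)\le V(g)+\delta m(g)$ and $\mathbb E\|\bar z-\bar g\|^2\le\delta m(g)/N$. Therefore
$$\mathbb E\|y-\bar g\|^2\le6\kappa\big(V(g)+\delta m(g)\big)+\tfrac13\kappa\delta\, m(g),$$
which proves the lemma. ∎

## Appendix B: Proof of Lemma 2

**Cost.** Suppose $u\le N/d$. Minimality of $J$ gives $D\le J2^J\le4D$, and hence
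$$uD\le m\le8uD\le8N/d.$$
A queried node has at most $2^{J-1}\le D\le N$ leaves, so the device groups are nonempty. The number of iterations is $2\lceil u\rceil J^2$. This is $O(u\ln^2(eD))$ and is at most $m$, so it is $O(R)$.

If $u>N/d$, the cost is $\lceil N/d\rceil\le2R$. In both cases, $md\le8n$.

**Sampling error.** The average of $p$ local gradients sampled without replacement has mean $\mu$ and variance at most $\beta^2/p$. Thus $\bar G=\frac1m\sum_jG_j$ has mean $\mu$. If $n=N$, it equals $\mu$. Otherwise $uD\le m<N/d$, which forces $D=1/\kappa$ and $n=md\ge\beta^2/\varepsilon^2$. In either case, $\mathbb E\|\bar G-\mu\|^2\le\varepsilon^2$.

Put $\Gamma=\|\mu\|^2+\beta^2/d$. The same sampling bound gives

$$\mathbb E\,\frac1m\sum_j\|G_j\|^2\le\frac m{n^2}\sum_j\big(|I_j|^2\|\mu\|^2+|I_j|\beta^2\big)\le8\Gamma. \tag{12}$$

**Query errors.** Let $\operatorname{err}(v)=y(v)-G(v)$, and let $\omega(v)$ be the average of $\|G_j\|^2$ over the leaves below $v$. Since $N_j\ge N/(2p)$, a query at $v$ has $V(g)\le m(g)\le2\omega(v)$. By Lemma 1, the conditional second moment of $\operatorname{err}(v)$ is at most $28\kappa\,\omega(v)$.

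At a leaf, $V(g)=0$ and $m(g)=\omega(v)$, so the bound improves to $7\kappa\delta\,\omega(v)$.

**Combining the queries.** We have $G(v_{j-1})=G(v_j)+\frac12(G(v_j')-G(v_j))$. Hence $\hat g=\bar G+\zeta'+\alpha$, where

$$\zeta'=\frac1{2r}\sum_{\text{trees}}\sum_{j=1}^J\big(\operatorname{err}(v_j')-\operatorname{err}(v_j)\big),\qquad\alpha=\frac1r\sum_{\text{trees}}\operatorname{err}(v_J).$$

Each summand of $\zeta'$ is a previously determined vector multiplied by a fresh random sign. Conditionally on the batches, the summands are therefore martingale differences. Also, each walk is uniformly distributed on every level of its tree. For $J\ge1$, orthogonality and (12) yield

$$\mathbb E\|\zeta'\|^2\le\frac{28\kappa J}{r}\cdot8\Gamma=\frac{224\kappa\Gamma}{\lceil u\rceil}\le224(\|\mu\|^2+\varepsilon^2).$$

For $J=0$, we have $\zeta'=0$. Convexity and (12) give
$$\mathbb E\|\alpha\|^2\le56\kappa\delta\Gamma=56(\kappa\delta\|\mu\|^2+\delta u\varepsilon^2).$$
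Finally, set $\zeta=(\bar G-\mu)+\zeta'$. Its two terms are centered and uncorrelated, which gives the stated bound. ∎

## Appendix C: Proof of Lemma 3

Two $H$-subsets $S,S'$ of $[N]$ share at least $N-2B$ elements. If $V_S\le V_{S'}$, applying (11) twice to their intersection gives

$$\|\bar z_S-\bar z_{S'}\|\le2\sqrt{\kappa_0V_{S'}}\le\tfrac56\sqrt{\kappa V_{S'}}.$$

This proves (5). It also shows that the mean of a minimum-variance $H$-subset is always admissible.

For $b\ne0$, let $\Omega(b)=\tan(\frac\pi2\{\|b\|\})\,b/\|b\|$, where $\{\cdot\}$ denotes the fractional part. Every vector has preimages under $\Omega$ of arbitrarily large norm. Define the rule as follows.

- If there is a unique input $b$ of largest norm and $\Omega(b)$ is admissible for the $N$ inputs, return $\Omega(b)$.
- Otherwise, return the lexicographically smallest mean of a minimum-variance $H$-subset.

This rule is permutation-invariant and $\kappa$-robust.

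Let $y$ be admissible for $z_1,\dots,z_{N-1}$, and let device $N$ send $b$ with $\Omega(b)=y$. For an $H$-subset $S$ containing $N$, as $\|b\|\to\infty$,

$$\|y-\bar z_S\|^2=\frac{\|b\|^2}{H^2}+O(\|b\|),\qquad V_S=\frac{(H-1)\|b\|^2}{H^2}+O(\|b\|).$$

Since $\kappa(H-1)\ge6$, the vector $y$ is admissible for all $N$ inputs when $\|b\|$ is large. The rule then returns $y$. The last assertion of the lemma follows from (5) and the triangle inequality. ∎

## Appendix D: Proof of Lemma 4

The procedure withholds the component $e_0$ from subsets that have rarely been used. It releases this component logarithmically as their usage grows.

**Heavy and light subsets.** For a given request, let $\pi_k$ be the fraction of its $H$ vectors whose $k$th entry is nonzero. Then $\sum_k\pi_k\le d$. Call $k$ *heavy* if $\pi_k>\frac12$, and *light* otherwise. There are fewer than $2d$ heavy indices. Put $A=\sum_{k\text{ light}}|a_k|$.

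If $\pi_k=0$, then $a_k=0$. For a light $k$ with $\pi_k>0$, Cauchy–Schwarz gives
$$\frac1H\sum_i(w_{ik}-a_k)^2\ge\frac{a_k^2}{\pi_k}-a_k^2\ge\frac{a_k^2}{2\pi_k}.$$
A second application yields

$$A^2\le d\sum_{k\text{ light},\,\pi_k>0}\frac{a_k^2}{\pi_k}\le\frac{2d}H\sum_i\|w_i-a\|^2\le4d\nu^2. \tag{13}$$

For the last step, express the variance through the differences $w_i-w_l$ and apply (6). These differences have at most $2d\le N/2$ nonzero entries.

**The answers.** For request $t$, set $\tau_{t,k}=|a_{t,k}|/A_t$ if $k$ is light and $A_t>0$, and $\tau_{t,k}=0$ otherwise. Define usage counters by

$$c_k^0=0,\qquad c_k^t=c_k^{t-1}+d\,\tau_{t,k}+1_{\{k\text{ heavy in request }t\}}.$$

They satisfy $\sum_kc_k^t\le3dt$. With $\ell=\ln(1+\Lambda)>1$, put

$$\varphi(v)=\min\Big\{1,\frac{\ln(1+\Lambda v)}\ell\Big\},\qquad\eta_k^t=\varphi(c_k^t).$$

The answer is

$$b_t=\Big(\sum_ka_{t,k}\eta_k^t\Big)e_0+\sigma\xi(a_t)+\lambda A_th_t .$$

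Every heavy index has $\eta_k^t=1$. The left side of (7) is thus at most $(1+\lambda)A_t$, and (7) follows from (13).

**A vector orthogonal to all answers.** Suppose that $n\le P$ requests have been answered. Write $\eta=\eta^n$, and let $\bar\eta$ be the average of its entries. Using $\ln(1+v)\le v$ and $\ln^2(1+v)\le v$, we obtain

$$\bar\eta\le\frac{3\Lambda dP}{N\ell}\le\frac1{2\ell},\qquad\|\eta\|^2\le\frac{3\Lambda dP}{\ell^2}.$$

Define $\eta_k^*=(\eta_k-\bar\eta)/(1-\bar\eta)$. These entries sum to zero, and $\eta_k^*=1$ for every index that has ever been heavy. In addition,

$$|\eta_k^*-\eta_k|\le\frac1\ell,\qquad\|\eta^*\|^2\le\frac{12\Lambda dP}{\ell^2}. \tag{14}$$

Set
$$\theta_t=\frac1{\lambda A_t}\sum_ka_{t,k}(\eta_k^*-\eta_k^t),$$
with $\theta_t=0$ if $A_t=0$. Heavy indices contribute nothing to this sum, so the sum vanishes when $A_t=0$. Now let

$$\psi=e_0-\frac1\sigma\sum_{k=1}^N\eta_k^*e_k+\sum_{t=1}^n\theta_th_t .$$

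Since $\sum_k\eta_k^*=0$, for every $t\le n$ we have
$$\langle\psi,b_t\rangle=\sum_ka_{t,k}(\eta_k^t-\eta_k^*)+\lambda A_t\theta_t=0.$$
Consequently,

$$\|\Pi e_0\|^2\le\|e_0-\psi\|^2=\frac{\|\eta^*\|^2}{\sigma^2}+\sum_t\theta_t^2. \tag{15}$$

**Bounding the last sum.** Jensen's inequality and (14) give

$$\lambda^2\theta_t^2\le2\sum_k\tau_{t,k}(\eta_k-\eta_k^t)^2+\frac2{\ell^2}.$$

Fix $k$ with $\hat c=c_k^n>0$. The function $\varphi$ is nondecreasing, and $\varphi(\hat c)-\varphi(v)\le\ln(\hat c/v)/\ell$ for $0<v\le\hat c$. Since $d\,\tau_{t,k}\le c_k^t-c_k^{t-1}$,

$$d\sum_t\tau_{t,k}(\eta_k-\eta_k^t)^2\le\int_0^{\hat c}\big(\varphi(\hat c)-\varphi(v)\big)^2\,\mathrm dv\le\frac1{\ell^2}\int_0^{\hat c}\ln^2\frac{\hat c}v\,\mathrm dv=\frac{2\hat c}{\ell^2}.$$

Summing over $k$ and using $\sum_kc_k^n\le3dP$ gives $\sum_t\theta_t^2\le14P/(\lambda^2\ell^2)$. Together with (14) and (15), this proves (8). ∎

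## Appendix E: Proof of Lemma 5

**Part 1.** Each $s_j$ depends only on its own block. It has $|s_j|\le1$, gradient norm at most $1$, and Hessian norm bounded by an absolute constant. On $[-1,1]^K$, the function $\sum_j\Psi(s_{j-1})(1+s_j)$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The function $\sqrt{1+\|x_j\|^2}$ has Hessian norm at most $1$. The chain rule therefore bounds $\|\nabla^2F\|$ independently of $K$ and $q$. Also, $F(0)=K-1$ and $F\ge-K$.

Each $\chi_j$ takes values in $[0,1]$. It is continuously differentiable, because $\Psi$ vanishes near $0$, and it is Lipschitz with an absolute constant. If $\chi_j\ne0$, then $s_{j-1}>\frac18$ and $s_i<\frac18$ for all $i\ge j$. This can hold for at most one $j$. If $\chi_j=0$, then $\nabla\chi_j=0$, since $\chi_j$ is at its minimum.

Thus at most one term of the sum defining $f_k-F$ contributes to its gradient. As $\|\xi_k\|\le1$, we obtain $\|\nabla f_k-\nabla F\|\le C_0\sigma$.

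**Part 2.** Let $j\ge1$ be the first index with $s:=s_j<\frac14$, so that $\Psi(s_{j-1})=1$. Write $v=U_je_0$ and $\rho=\rho(x_j)=sv+\rho_\perp$. The Jacobian of $\rho(\cdot)$ is $\sqrt{1-\|\rho\|^2}\,(I-\rho\rho^\top)$. Hence

$$\nabla_{x_j}F=\big(s-\vartheta(1-s^2)\big)v+(1+\vartheta s)\rho_\perp,$$

where
$$\vartheta=\big(1+\Psi'(s)(1+s_{j+1})\big)\sqrt{1-\|\rho\|^2}\ge\sqrt{1-\|\rho\|^2}.$$
The term with $\Psi'$ is absent if $j=K$.

Suppose that this gradient has norm below $\frac18$. Its component along $v$ gives $s>-\frac18$ and $\vartheta(1-s^2)<\frac38$, so $\vartheta<\frac25$. Then $1+\vartheta s\ge\frac{19}{20}$, and the other component gives $\|\rho_\perp\|<\frac17$. It follows that $\|\rho\|^2<\frac1{10}$ and $\vartheta>\frac9{10}$, a contradiction.

**Part 3.** On the open set $O_j$, we have $\Psi(s_{i-1})=0$ for $i>j$, and $\chi_j=\Psi(s_{j-1})$. For $i<j$, the entries with index at least $j$ can be dropped from the definition of $\chi_i$. Therefore

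$$f_k(x)=\tilde f_{jk}(x)-\Psi(s_{j-1})\big\langle U_j(e_0+\sigma\xi_k),\rho(x_j)\big\rangle,$$

where $\tilde f_{jk}$ is given by a formula that makes sense for all $x$ and involves only $U_1,\dots,U_{j-1}$. Take $p_{jk}=\nabla\tilde f_{jk}$ and $M_j(x)w=-\nabla_x[\Psi(s_{j-1})\langle w,\rho(x_j)\rangle]$. Then $\|M_j(x)\|\le1+\sup\Psi'$. ∎

## Appendix F: Proof of Theorem 1

### A. Upper Bounds in (a) and (b)

Suppose that each update uses $\hat g=\mu+\zeta+\alpha$, where $\mu=\nabla F(x)$ and, conditionally on the past,

$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le225(\|\mu\|^2+\varepsilon^2),\qquad\mathbb E\|\alpha\|^2\le\tfrac18(\|\mu\|^2+\varepsilon^2). \tag{16}$$

With $\gamma=1/(6000L)$, Assumption 1 and Young's inequality give

$$\begin{aligned}\mathbb EF(x-\gamma\hat g)&\le F(x)-\tfrac\gamma2\|\mu\|^2+\tfrac\gamma2\mathbb E\|\alpha\|^2+340L\gamma^2(\|\mu\|^2+\varepsilon^2)\\&\le F(x)-\tfrac{3\gamma}8\|\mu\|^2+\tfrac\gamma8\varepsilon^2.\end{aligned}$$

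Sum this over $\lceil4\Delta/(\gamma\varepsilon^2)\rceil$ updates. A uniformly random iterate then has expected squared gradient norm at most $\varepsilon^2$.

In case (b), Lemma 2 gives (16) when $c\le1/448$ and $C\ge1$, at a cost of $O(R)$ iterations per update.

In case (a), the cyclic code has $\bar g=\mu$, $\mathbb EV(g)\le\beta^2/d$ and $\mathbb E\,m(g)\le\|\mu\|^2+\beta^2/d$. Lemma 1 yields
$$\mathbb E\|y-\mu\|^2\le7\big((1+\delta)u\varepsilon^2+\kappa\delta\|\mu\|^2\big).$$
So (16) holds with $\zeta=0$, at one iteration per update.

### B. Lower Bounds in (a) and (b)

We use the rule of Lemma 3 and the identity compressor, which satisfies (1) for every $\delta$.

**Scaling.** Put
$$\varepsilon'=16\varepsilon,\qquad\sigma=\frac\beta{C_0\varepsilon'},\qquad K=\Big\lfloor\frac{L\Delta}{2C_0\varepsilon'^2}\Big\rfloor.$$
For large $C$, we have $K\ge1$. By Lemma 5, the losses $\frac{C_0\varepsilon'^2}Lf_k\big(\frac{Lx}{C_0\varepsilon'}\big)$ satisfy Assumptions 1–3, and their gradients are $\varepsilon'$ times those of (9).

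Admissibility is invariant under scaling, so we work with (9). It suffices to force $\hat x\in O_K$ with probability at least $\frac12$. By part 2 of Lemma 5, the scaled problem then has $\mathbb E\|\nabla F(\hat x)\|^2\ge2\varepsilon^2$.

**Parameters for (b).** Set

$$\lambda=\frac{\sigma\sqrt{\kappa/d}}{24C_0}=\frac{\sqrt u}{384C_0^2},\qquad\Lambda=2\min\Big\{\frac1\kappa,\sqrt{\max\Big\{1,\frac N{du}\Big\}}\Big\},$$

$$P=\Big\lfloor\min\Big\{\frac{\lambda^2\ln^2(1+\Lambda)}{30000},\ \frac N{6d\Lambda}\Big\}\Big\rfloor.$$

For large $C$, we have $\lambda\ge1$. Since $\Lambda\ge2\sqrt D$, we have $\ln(1+\Lambda)\ge\frac12\ln(eD)$. Since $\ln^2(ev)\le4\sqrt v$ for $v\ge1$, we also have
$$\frac N{d\Lambda}\ge\frac12\min\Big\{\frac Nd,\sqrt{\frac{uN}d}\Big\}\ge\frac R8.$$
Hence $P+1=\Omega(R)$.

Assume for now that $P\ge1$. As $\Lambda\le2/\kappa$, we have $\Lambda d/\sigma^2\le1/\lambda^2$. Lemma 4 therefore guarantees

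$$\|\Pi e_0\|^2\le\frac{26}{30000}<\frac1{32^2}. \tag{17}$$

Consider a scheme with $T<KP$. Pad it to $KP$ iterations so that $x^{KP}=\hat x$, and divide these into $K$ consecutive phases of length $P$. Fix the scheme's random seed. Draw $U_1,\dots,U_K$ independently and uniformly among linear isometries.

**Simulated runs.** Fix any sequence $(S_t)_{t\le KP}$ of $H$-subsets of $[N-1]$. Restart the procedure of Lemma 4 at the beginning of every phase. In iteration $t$ of phase $j$, give it the rows of $W^t$ indexed by $S_t$, obtain $b_t$, and answer the scheme with

$$y^t=\sum_ka_{t,k}\,p_{jk}(x^t)+M_j(x^t)U_jb_t. \tag{18}$$

This defines a run whether or not $x^t\in O_j$.

Condition on $U_1,\dots,U_{j-1}$ and on the vectors $U_jb_{t'}$ from the earlier iterations of phase $j$. These determine $x^t$ and the earlier $b_{t'}$. Let $\Pi$ project onto the span of those $b_{t'}$. By rotation invariance and induction on $t$, the restriction of $U_j$ to the orthogonal complement of this span is still a uniform isometry into the orthogonal complement of its image. The maps $U_i$ with $i>j$ are still uniform.

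By (17),
$$s_j(x^t)\le\tfrac1{32}+\langle U_j(I-\Pi)e_0,\rho(x_j^t)\rangle .$$
The last term has conditional second moment at most $1/(q-P)$, and so does each $s_i(x^t)$ with $i>j$. Chebyshev's inequality gives
$$\Pr(x^t\notin O_j)\le\frac{1024K}{q-P}.$$

There are $KP$ iterations and at most $2^{NKP}$ sequences $(S_t)$, and neither number depends on $q$. For large $q$, the following event therefore has probability at least $\frac12$: in *every* simulated run and every phase $j$, all models of that phase lie in $O_j$.

**The attack.** In the real run, device $N$ chooses $S_t$ as a minimum-variance $H$-subset of the other messages, and computes $b_t$ as above. If $x^t\notin O_j$, it acts honestly. If $x^t\in O_j$, it forces (18).

To see that this is possible, let $w_i$ be row $i$ of $W^t$. The $x_0$-block of message $i$ is $\sigma\xi(w_i)$, so $V_{S_t}(z)\ge\sigma^2\nu_t^2$. Part 3 of Lemma 5 and (7) give

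$$\|y^t-\bar z_{S_t}\|\le4C_0\lambda\sqrt d\,\nu_t=\tfrac16\sqrt\kappa\,\sigma\nu_t\le\tfrac16\sqrt{\kappa V_{S_t}(z)},$$

and Lemma 3 applies.

On the event above, induction on $t$ shows that the real run equals the simulated run for the realized sequence $(S_t)$. Thus $\hat x\in O_K$. Averaging over the seed, some fixed choice of $U_1,\dots,U_K$ has $\Pr(\hat x\in O_K)\ge\frac12$. This proves $T^*(\varepsilon)\ge KP$.

**Remaining cases.** For (a), and for (b) with $P=0$, it suffices to prove the classical bound $T^*(\varepsilon)\ge K$; compare [14]. Take $\sigma=0$, phases of length one, and no attack. Simulate iteration $j$ by applying the rule to the messages given by the formula in part 3 of Lemma 5. Then $x^j$ is independent of $U_j,\dots,U_K$. For large $q$, the same Chebyshev bound gives $x^j\in O_j$ for all $j$ with probability at least $\frac12$. On this event, the simulated and real runs agree, and $\hat x=x^K\in O_K$.

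### C. Proof of (c)

Fix $T$ and a scheme, and use the rule of Lemma 3. On the span of $e_0,\dots,e_N$, define

$$f_k^\theta(x)=\tfrac L2\langle e_0,x\rangle^2+\theta\langle e_0,x\rangle+\beta\langle\xi_k,x\rangle,\qquad\theta\in\{0,\pm2\varepsilon\}.$$

Let $E$ be the isometry that repeats each coordinate $q$ times and scales by $q^{-1/2}$. We use the losses $f_k^\theta(E^\top x)$. They satisfy Assumptions 1–3, and at every point

$$\|\nabla F^{2\varepsilon}\|^2+\|\nabla F^{-2\varepsilon}\|^2\ge8\varepsilon^2. \tag{19}$$

The compressor is random sparsification [18]. It keeps each coordinate independently with probability $1/(1+\delta)$ and multiplies it by $1+\delta$. Let $Z_i$ be the resulting diagonal matrix of device $i$. The messages have the form $z_i=Z_iEg_i$, with $g_i\in\mathbb R^{N+1}$.

By the law of large numbers, $E^\top Z_iZ_lE\to(1+\delta1_{i=l})I$ as $q\to\infty$. Choose $q$ so that, with probability at least $\frac12$, all these matrices in all $T$ iterations are within $\min\{1,\delta\}/8$ of their limits in operator norm. This event depends only on the masks.

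On this event, expand the squared norms and use $H\ge7$ and $1/H\le\kappa/6$. For all vectors $g_i$ and all $H$-subsets $S$, we obtain

$$\tfrac\delta2m_S(g)\le V_S(z)\le(1+2\delta)m_S(g),\qquad\|\bar z_S\|^2\le\big(2+\tfrac{\kappa\delta}6\big)m_S(g). \tag{20}$$

We show that, on this event, device $N$ can force outputs that do not depend on $\theta$.

**Case $\kappa\delta\ge6$.** By (20), $\|\bar z_S\|^2\le\kappa V_S(z)$ for every $S$. Thus $y=0$ is always admissible.

**Case $\kappa\delta<6$, $\delta u\ge C$ and $d\le N/2$.** For $\theta=\pm2\varepsilon$, write $g_i^\theta=g_i^0+g_i'$, where $g_i'=\theta(\sum_kw_{ik})e_0$. Decompose $z_i^\theta=z_i^0+z_i'$ correspondingly. By (6),

$$\Big(\sum_kw_{ik}\Big)^2\le d\|w_i\|^2\le2d\|\xi(w_i)\|^2\le\frac{2d}{\beta^2}\|g_i^0\|^2.$$

Hence $m_S(g')\le(8\kappa/u)\,m_S(g^0)$. Applying (20) to both families gives, for $C\ge144^2$,

$$\|\bar z_S'\|+\sqrt{\kappa V_S(z')}\le6\sqrt{m_S(g')}\le24\sqrt{\frac{\kappa V_S(z^0)}{\delta u}}\le\tfrac16\sqrt{\kappa V_S(z^0)}.$$

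Let $y$ be the mean of a minimum-variance $H$-subset of $z_1^0,\dots,z_{N-1}^0$. It does not depend on $\theta$. By (5), and because $\sqrt{V_S}$ is a seminorm, every $H$-subset $S$ of $[N-1]$ satisfies

$$\|y-\bar z_S^\theta\|\le\tfrac56\sqrt{\kappa V_S(z^0)}+\|\bar z_S'\|\le\sqrt{\kappa V_S(z^0)}-\sqrt{\kappa V_S(z')}\le\sqrt{\kappa V_S(z^\theta)}.$$

So $y$ can be forced for both signs of $\theta$.

In either case, couple the runs for $\theta=\pm2\varepsilon$ through the same seed and masks. With probability at least $\frac12$, they produce the same $\hat x$. By (19), one of them has expected squared gradient norm at least $2\varepsilon^2$. Since $T$ was arbitrary, $T^*(\varepsilon)=\infty$. ∎
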